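# A SHORT PROOF OF THE BURMAN–NOLAN THEOREM ON CROSS-VALIDATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burman and Nolan (1992) showed that leave-one-out cross-validation is asymptotically optimal for choosing the number of equispaced knots, up to $n^{1-\alpha}$, in a spline estimate of the prediction function of a stationary $\varphi$-mixing Markov process. A short proof is given whose only nonelementary tool is Burkholder's inequality. As in the original proof, consecutive observations have a joint density, the marginal density is bounded away from zero and infinity on the interval of estimation, and the prediction function is not itself a spline. The original bound on the conditional densities is not needed, and eight bounded conditional moments suffice.

**Keywords.** Cross-validation; splines; Markov chain; asymptotic optimality; martingale; Nikol'skii inequality.

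## 1. INTRODUCTION

When cross-validation is applied to a time series, the omitted observation depends on those that remain. Burman and Nolan (1992) recognized that this need not matter if the errors are martingale differences, and they proved the optimality of the unmodified method for spline prediction of a Markov process. Our purpose is to give a simpler proof of their theorem.

The difficulty is easy to locate. Let $\varepsilon_i$ be the errors and let $\psi$ be the vector formed by an orthonormal basis of the splines on $k$ equal cells. Both the loss and the cross-validation criterion contain the quadratic form $|\sum_i\varepsilon_i\psi(X_i)|^2$. Its off-diagonal part is twice

$$U=\sum_{i=1}^n\varepsilon_i s_i(X_i),\qquad s_i(x)=\sum_{j<i}\varepsilon_j\psi(X_j)'\psi(x). \tag{1.1}$$

The random spline $s_i$ is evaluated at a point $X_i$ on which it depends. Burman and Nolan separate the two by conditioning. They then need a bound on conditional densities, an expansion in products of B-splines, and the theorem of Demko (1977) on inverses of band matrices.

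We simply replace $|s_i(X_i)|$ by $\sup_x|s_i(x)|$. For a piecewise polynomial on $k$ equal cells, the supremum of $s^8$ is at most a constant times $k\int s^8$. It is therefore enough to estimate $s_i(x)$ at a *fixed* point $x$, where it is an ordinary sum along the chain. The lost factor $k$ turns out to be harmless.

The same polynomial inequality supplies the other bounds on splines that are needed, so B-splines never appear. In addition, working with the residual sum of squares removes the need to expand the estimated coefficients with a remainder. What is left is five sample averages, all handled by one moment inequality, which we prove. Neither the matrix estimates of Burman (1989) nor the inequality of Roussas (1988), on which the original proof also rests, is used.

We know of no other proof of the theorem; Arlot and Celisse (2010) survey the subject. Comparing the criterion and the loss with a common risk, uniformly over the models, is the method of Li (1987), also followed by Burman and Nolan. For independent observations see also Andrews (1991), Hansen (2014) and Navarro and Saumard (2015). For dependent observations, Baraud *et al.* (2001) treat penalized least squares and Bandi *et al.* (2016) treat cross-validated kernel estimates. Duchemin *et al.* (2020) bound general quadratic statistics of Markov chains, assuming bounded summands and a dominated transition kernel.

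Our tools are classical. The polynomial inequality is of the type due to Nikol'skii (1951), and comparing empirical and theoretical norms cell by cell is familiar from Huang (2003). The moment inequality is of Rosenthal type (compare Shao, 1995). Its proof combines a Hölder argument for mixing sequences (Ibragimov, 1962), the martingale decomposition of Gordin and Lifšic (1978), and a doubling of the exponent, as in Durmus *et al.* (2023). The contribution here is the treatment of (1.1) and the resulting economy of the whole argument.

Section 2 states the theorem. Section 3, which the proof does not use, contains an example concerning the condition on the marginal density. Preliminary lemmas are stated in Section 4, and all proofs are given in Section 5.

## 2. THE MAIN RESULT

Consider a real stationary Markov process $X_1,X_2,\ldots$ for which $(X_1,X_2)$ has a density. Write $F$ and $f$ for the distribution and density of $X_1$, and $I$ for the indicator of $[0,1]$. For $x\in[0,1]$ put $m(x)=E(X_2\mid X_1=x)$. With $\mathcal B_i=\sigma(X_1,\ldots,X_i)$, assume that there is a sequence $\varphi(t)\to0$ such that, for all $i$ and $t$,

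$$|P(A\cap B)-P(A)P(B)|\le\varphi(t)P(A),\qquad A\in\mathcal B_i,\quad B\in\sigma(X_{i+t},X_{i+t+1},\ldots). \tag{2.1}$$

Fix an integer $v\ge1$ and a number $0<\alpha<1$, and let $K_n=n^{1-\alpha}$. Partition $[0,1]$ into $k$ intervals of equal length, called cells. Let $\mathcal S_k$ be the $(k+v)$-dimensional space of $v-1$ times continuously differentiable functions on $[0,1]$ that are polynomials of degree at most $v$ on each cell.

The estimate $\hat m_k$ minimizes $\sum_{i\le n}\{X_{i+1}-s(X_i)\}^2I(X_i)$ over $s\in\mathcal S_k$, and $\hat m_{ki}$ minimizes the same sum without its $i$th term. Define

$$L_n(k)=\int(\hat m_k-m)^2I\,dF,\qquad \widehat{\mathrm{PE}}_k=\frac1n\sum_{i=1}^n\{X_{i+1}-\hat m_{ki}(X_i)\}^2I(X_i),$$

and let $\hat k$ minimize $\widehat{\mathrm{PE}}_k$ over $1\le k\le K_n$.

**THEOREM 2.1.** *In the setting above, suppose that*

(A) *$f$ is bounded away from zero and infinity on $[0,1]$;*

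(B) *for no $k$ does $m$ agree almost everywhere on $[0,1]$ with a member of $\mathcal S_k$;*

(C) $\sup_{0\le x\le1}E(X_2^8\mid X_1=x)<\infty$.

*Then, with probability tending to one, all the estimates $\hat m_k$ and $\hat m_{ki}$ with $k\le K_n$ are unique, and*

$$\frac{L_n(\hat k)}{\min_{k\le K_n}L_n(k)}\to^{\mathrm P}1. \tag{2.2}$$

REMARKS

1. Condition (B) is Burman and Nolan's condition (iii). Their condition (ii), on conditional densities, has been dropped. Their condition (iv) requires moments of every order. They remark without proof that eight would do, at the price of much more calculation, and Theorem 2.1 confirms that eight suffice.

2. Their condition (i) is printed as $0<f<c$. We read it as (A), which is the same thing for continuous $f$ and is the form their proof requires. Indeed, their Lemma 4.1(a) bounds the eigenvalues of the B-spline Gram matrix below by $c_1/k$. The diagonal entries then show that the support of each B-spline has probability at least $c_1/k$, whence $f\ge c_1/(v+1)$ almost everywhere on $[0,1]$. Section 3 shows that under mere positivity the estimate need not be unique, and (2.2) is false for some choices of it.

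## 3. AN EXAMPLE

Let $h$ be a bounded probability density on $[0,1]$. With probability $1/2$ draw $X_{i+1}$ from $h$, and otherwise let it be $I(X_i)\exp(X_i)$ plus an independent Uniform$(2,3)$ variable. The stationary chain is bounded and satisfies (2.1) with $\varphi(t)=2^{-t}$. On $[0,1]$ we have $f=h/2$, and $m(x)-e^x/2$ is constant. On $[0,1]^2$ any two observations have joint density $f(x)f(y)$. Thus Burman and Nolan's conditions hold as printed whenever $h$ is positive.

For the moment, choose among minimizers by a fixed rule. Let $E_n$ be the event that $\hat k>1$ and no observation lies in $[0,1/\hat k]$. Suppose first that $h$ vanishes on $[0,a]$ and is positive on $(a,1]$, where $0<a<1$. For fixed $k$, the ergodic theorem, applied modulo the splines vanishing on $[a,1]$, gives

$$\widehat{\mathrm{PE}}_k\to E[\{X_2-m(X_1)\}^2I(X_1)]+\min_{s\in\mathcal S_k}\int(m-s)^2I\,dF .$$

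The last term is positive and tends to zero as $k\to\infty$. Hence $\hat k\to\infty$ in probability, and $P(E_n)\to1$.

For fixed $n$, $P(E_n)$ is continuous in $h\in L^1$, because the sample depends on at most $n+1$ draws from $h$. Let $h_1$ be uniform on $(1/2,1]$. Given $h_j$, choose $n_j>n_{j-1}$ with $P(E_{n_j})>1/2$. Form $h_{j+1}$ by mixing in the uniform density on $(2^{-j-1},2^{-j}]$, with a positive weight below $4^{-j}$ so small that $P(E_{n_l})>1/2$ persists for all $l\le j$. The limit $h$, with $h(0)=1$, is bounded and positive, and under it $P(E_{n_j})\ge1/2$ for every $j$.

On $E_n$, any multiple of $(1/\hat k-x)_+^v$ can be added to $\hat m_{\hat k}$. The result is still a least squares spline, and no $\widehat{\mathrm{PE}}_k$ changes. The numerator of (2.2) can thus be made arbitrarily large, while the denominator is at most $L_n(1)$.

## 4. PRELIMINARIES

From now on the assumptions of Theorem 2.1 are in force and $k\le K_n$. We set $m$ and all splines equal to zero off $[0,1]$, and write

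$$\xi_i=(X_i,X_{i+1}),\qquad Y_i=X_{i+1}I(X_i),\qquad \varepsilon_i=\varepsilon(\xi_i)=Y_i-m(X_i).$$

The letter $C$ denotes positive constants that do not depend on $n$, $k$, $i$, $x$ or the cell; they may depend on an exponent $p$. By (C) and the Markov property, $m$ is bounded and

$$E(\varepsilon_i\mid\mathcal B_i)=0,\qquad E(\varepsilon_i^8\mid\mathcal B_i)\le C. \tag{4.1}$$

Let $G$ be the law of $\xi_1$, and put $Gq=\int q\,dG$ and $G_nq=n^{-1}\sum_{i\le n}q(\xi_i)$. A function of one variable is evaluated at the first coordinate of $\xi_i$. We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable or of a function under $G$.

Let $m_k$ be the projection of $m$ on $\mathcal S_k$ in $L^2(F)$, and let $\psi$ be the column vector formed by an orthonormal basis of $\mathcal S_k$ in $L^2(F)$. Suppressing $k$ and $n$, define

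$$r=m-m_k,\qquad b=\|r\|_2,\qquad w=|\psi|^2,\qquad \hat A=G_n(\psi\psi'),$$

$$\tau=G(\varepsilon^2w),\qquad V=b^2+\tau/n,\qquad N=nV.$$

Order symbols are uniform in $k$. Thus $T=o_P(V)$ means that $\max_{k\le K_n}|T|/V\to^{\mathrm P}0$.

We use Burkholder's inequality in the following form (Burkholder, 1988). If $d_i$ are martingale differences in a Euclidean space of any dimension and $p\ge2$, then

$$\Big\|\sum_i d_i\Big\|_p^2\le(p-1)^2\Big\|\sum_i|d_i|^2\Big\|_{p/2}. \tag{4.2}$$

**LEMMA 4.1.**

(a) *If $s$ is a polynomial of degree at most $v$, $J$ is a cell and $p\ge2$, then $\sup_J|s|^p\le Ck\int_J|s|^p\,dF$.*

(b) *$w\le Ck$ and $k\le CN$.*

(c) *$k/n\le CN^{-\alpha}$ and $\|r\|_\infty^2\le CN^{1-\alpha}$.*

(d) *If $E|T|^p\le CN^{-2}$ for some fixed $p>0$, then $T=o_P(1)$.*

**LEMMA 4.2.** *Let $p\ge2$ be a power of two. Let $q$ take values in a Euclidean space, and suppose that $E\{|q(\xi_1)|^p\mid X_1\}\le a(X_1)^p$ for a bounded function $a\ge0$, called an envelope. Then, for every $n$,*

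$$\Big\|\sum_{i=1}^n\{q(\xi_i)-Gq\}\Big\|_p\le C\big(n^{1/2}\|a\|_2+\|a\|_\infty\big),$$

*where $C$ depends only on $p$ and $\varphi$.*

**LEMMA 4.3.**

(a) $\|\hat A-\mathrm{Id}\|_{\rm op}=o_P(1)$;

(b) $G_n(\varepsilon r)=o_P(V)$;

(c) $G_n(r^2)=b^2+o_P(V)$;

(d) $|G_n(r\psi)|^2=o_P(V)$;

(e) $G_n(\varepsilon^2w)=\tau+o_P(N)$.

These lemmas are proved at the end of Section 5. The first two use no other lemma, and the third uses only the first two.

## 5. THE PROOFS

**LEMMA 5.1.** *With probability tending to one all the estimates are unique, and*

$$L_n(k)=V+o_P(V),\qquad \widehat{\mathrm{PE}}_k-G_n(\varepsilon^2)=V+o_P(V).$$

Theorem 2.1 follows at once. By the lemma, there are $\delta_n\to^{\mathrm P}0$ such that, with probability tending to one,

$$|\widehat{\mathrm{PE}}_k-G_n(\varepsilon^2)-L_n(k)|\le\delta_nL_n(k)\qquad\text{for all }k\le K_n.$$

Since $G_n(\varepsilon^2)$ does not depend on $k$, the definition of $\hat k$ gives $(1-\delta_n)L_n(\hat k)\le(1+\delta_n)\min_kL_n(k)$, which proves (2.2).

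The quadratic form discussed in Section 1 enters through the next lemma.

**LEMMA 5.2.** $|G_n(\varepsilon\psi)|^2=\tau/n+o_P(V)$.

PROOF OF LEMMA 5.1. By Lemma 4.3(a) we may work on the event that $\|\hat A-\mathrm{Id}\|_{\rm op}\le1/2$ for all $k\le K_n$. There $\hat m_k$ is unique, and

$$\hat m_k-m_k=\psi'\hat A^{-1}z,\qquad z=G_n\{(\varepsilon+r)\psi\}.$$

Lemmas 5.2 and 4.3(d) give $|z|^2=\tau/n+o_P(V)$, since $\tau/n\le V$. By Lemma 4.3(a), the same expansion holds for $|\hat A^{-1}z|^2$ and for $z'\hat A^{-1}z$.

Write $e(\xi_i)=Y_i-\hat m_k(X_i)$ for the residuals. Apply Pythagoras' theorem under $F$, and then under $G_n$ together with Lemma 4.3(b, c), to get

$$L_n(k)=b^2+|\hat A^{-1}z|^2=V+o_P(V),$$

$$G_n(e^2)=G_n\{(\varepsilon+r)^2\}-z'\hat A^{-1}z=G_n(\varepsilon^2)+b^2-\tau/n+o_P(V). \tag{5.1}$$

The leverages $h_i=n^{-1}\psi(X_i)'\hat A^{-1}\psi(X_i)$ satisfy

$$h_i=\{1+o_P(1)\}\,w(X_i)/n,\qquad 0\le h_i\le Cn^{-\alpha},$$

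uniformly in $i$. For large $n$ they are less than one, so $n\hat A-\psi(X_i)\psi(X_i)'$ is invertible and $\hat m_{ki}$ is unique.

Replacing $Y_i$ by $\hat m_{ki}(X_i)$ turns the full-sample fit into $\hat m_{ki}$. By linearity, this yields the usual identity $e(\xi_i)=(1-h_i)\{Y_i-\hat m_{ki}(X_i)\}$ (Craven and Wahba, 1979). Hence

$$\widehat{\mathrm{PE}}_k=\frac1n\sum_{i=1}^n\frac{e(\xi_i)^2}{(1-h_i)^2}=G_n(e^2)+\{2+o_P(1)\}\frac{G_n(e^2w)}n. \tag{5.2}$$

Finally, $e-\varepsilon=r-\psi'\hat A^{-1}z$ and $w\le Ck$, so

$$\frac{G_n\{(e-\varepsilon)^2w\}}n\le C\,\frac kn\,\{G_n(r^2)+z'\hat A^{-1}z\}=o_P(V).$$

Lemma 4.3(e) and the Cauchy–Schwarz inequality now give $G_n(e^2w)/n=\tau/n+o_P(V)$. Substituting this and (5.1) into (5.2) completes the proof. ∎

PROOF OF LEMMA 5.2. With $U$ and $s_i$ as in (1.1),

$$n|G_n(\varepsilon\psi)|^2=G_n(\varepsilon^2w)+2U/n .$$

In view of Lemma 4.3(e), it suffices to show that $U/n=o_P(N)$.

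Fix $x$. Then $s_i(x)$ is a sum of $i-1$ values of the mean-zero function $q=\varepsilon\,\psi'\psi(x)$. For $p=8$ an envelope is $a=C|\psi'\psi(x)|$. Orthonormality and Lemma 4.1(b) give $\|a\|_2^2=C^2w(x)\le Ck$ and $\|a\|_\infty\le Ck$. Since $k\le n$, Lemma 4.2 yields $E\,s_i(x)^8\le C(nk)^4$.

As $s_i$ is a spline, Lemma 4.1(a) shows that

$$E\sup_x s_i(x)^8\le Ck\int E\,s_i(x)^8\,dF(x)\le Cn^4k^5.$$

The variable $s_i(X_i)$ is $\mathcal B_i$-measurable. By (4.1), the terms of $U$ are therefore martingale differences with eighth moments at most $Cn^4k^5$. From (4.2) and Minkowski's inequality, $EU^8\le Cn^8k^5$. Thus

$$E\Big(\frac U{nN}\Big)^8\le C\frac{k^5}{N^8}\le CN^{-3}\le CN^{-2},$$

and Lemma 4.1(d) applies. ∎

PROOF OF LEMMA 4.1. (a) All norms on the polynomials of degree at most $v$ on $[0,1]$ are equivalent. Rescale to $J$ and use the lower bound on $f$.

(b) The spline $s=\psi(x)'\psi$ has $s(x)=\|s\|_2^2=w(x)$. By (a), $w(x)^2\le Ck\,w(x)$, so $w\le C_0k$ for some constant $C_0$.

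Because $\xi_1$ has a density, $\sigma^2(x)=E(\varepsilon_1^2\mid X_1=x)$ is positive almost everywhere on $[0,1]$. Choose $\eta>0$ so that $\{x\in[0,1]:\sigma^2(x)<\eta\}$ has $F$-measure at most $1/(2C_0)$. This set contributes at most $k/2$ to $\int w\,dF=k+v$. Hence $N\ge\tau\ge\eta k/2$.

(c) Since $b\le\|m\|_2$ and $\tau\le Ck$, we have $N\le Cn$. Therefore $k/n\le n^{-\alpha}\le CN^{-\alpha}$. On any cell $J$, part (a) and $F(J)\le C/k$ give

$$\sup_Jm_k^2\le Ck\int_J(m^2+r^2)\,dF\le C(1+kb^2)\le C\{1+(k/n)N\}\le CN^{1-\alpha}.$$

The last step also uses $N\ge\eta/2$. As $m$ is bounded, the bound on $r$ follows.

(d) Restore the subscript on $b$. For $\delta>0$, Markov's inequality gives

$$P\Big(\max_{k\le K_n}|T|>\delta\Big)\le C\delta^{-p}\sum_{k\ge1}(k+nb_k^2)^{-2}.$$

Every $b_k$ is positive by (B), so the sum tends to zero by dominated convergence. ∎

PROOF OF LEMMA 4.2. Put $M_p(q)=\max_{2\le l\le p}n^{1/l}\|q\|_l$. For $2\le l\le p$, the conditional Jensen inequality gives

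$$n\|q\|_l^l\le n\|a\|_2^2\,\|a\|_\infty^{l-2}\le\big(n^{1/2}\|a\|_2+\|a\|_\infty\big)^l.$$

It is thus enough to prove, for every $q\in L^p(G)$, that

$$\Big\|\sum_{i=1}^n\{q(\xi_i)-Gq\}\Big\|_p\le CM_p(q). \tag{5.3}$$

Centering at most doubles $M_p(q)$, so assume that $Gq=0$.

Let $Q$ be the transition operator of the Markov chain $\{\xi_i\}$, and fix $t\ge2$ with $\varphi(t-1)\le1/16$. By (2.1), for almost every $y$ the measure $|Q^t(y,\cdot)-G|$ has mass at most $1/8$. It is also dominated by $Q^t(y,\cdot)+G$. Hölder's inequality therefore gives, for $2\le l\le p$,

$$|Q^tq(y)|^l\le8^{1-l}\{Q^t|q|^l(y)+G|q|^l\}.$$

Integrating, we find $\|Q^tq\|_l\le\|q\|_l/2$. Since $Q$ preserves means and does not increase $L^l$ norms, the series $u=\sum_{j\ge0}Q^jq$ converges, with $\|u\|_l\le2t\|q\|_l$ and $q=u-Qu$. Consequently

$$\sum_{i=1}^nq(\xi_i)=\sum_{i=1}^n\{u(\xi_{i+1})-Qu(\xi_i)\}+u(\xi_1)-u(\xi_{n+1}),$$

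and the terms in braces are martingale differences. Put $H=|u|^2+|Qu|^2$. By (4.2) and stationarity,

$$\Big\|\sum_{i=1}^nq(\xi_i)\Big\|_p^2\le C\Big\|\sum_{i=1}^nH(\xi_i)\Big\|_{p/2}+CM_p(q)^2. \tag{5.4}$$

For $p=2$ the norm on the right equals $nGH\le CM_2(q)^2$, which proves (5.3). For $p\ge4$, assume (5.3) with exponent $p/2$ and apply it to $H$. The norm on the right of (5.4) is then at most $nGH+CM_{p/2}(H)$. This is at most $CM_p(q)^2$, because $\|H\|_l\le C\|q\|_{2l}^2$ for $1\le l\le p/2$. The induction is complete. ∎

PROOF OF LEMMA 4.3. Fix a power of two $p\ge6/\alpha$.

(a) For each cell $J$, let $\pi_J$ be the vector formed by an $L^2(F)$-orthonormal basis of the polynomials of degree at most $v$ on $J$, extended by zero. As in Lemma 4.1(b), $|\pi_J|^2\le Ck1_J$. Put

$$\Delta=\max_J|(G_n-G)(\pi_J\pi_J')|,$$

where a matrix is treated as the vector of its entries.

Each $s\in\mathcal S_k$ can be written as $\sum_J\theta_J'\pi_J$, with $\sum_J|\theta_J|^2=\|s\|_2^2$. The cells are disjoint, so $|(G_n-G)(s^2)|\le\Delta\|s\|_2^2$. This says that $\|\hat A-\mathrm{Id}\|_{\rm op}\le\Delta$.

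Apply Lemma 4.2 on each cell with envelope $Ck1_J$, whose $L^2$ norm is at most $Ck^{1/2}$. Summing over the cells gives

$$E\Delta^p\le Ck(k/n)^{p/2}\le CN^{1-\alpha p/2}\le CN^{-2},$$

and Lemma 4.1(d) applies.

(b)–(e) Note that $G(\varepsilon r)=0$ and $G(r\psi)=0$. Lemma 4.1(c) also gives $n^{1/2}b+\|r\|_\infty\le CN^{1/2}$. Lemmas 4.2 and 4.1(b, c) then yield the following bounds.

| Part | $q$ | Envelope | Exponent $l$ | Bound on $\lVert G_nq-Gq\rVert_l$ |
|---|---|---|---|---|
| (b) | $\varepsilon r$ | $C\lvert r\rvert$ | $4$ | $CN^{1/2}/n=CV\cdot N^{-1/2}$ |
| (c) | $r^2$ | $\lVert r\rVert_\infty\lvert r\rvert$ | $p$ | $C\lVert r\rVert_\infty N^{1/2}/n\le CV\cdot N^{-\alpha/2}$ |
| (d) | $r\psi$ | $Ck^{1/2}\lvert r\rvert$ | $p$ | $C(kN)^{1/2}/n\le CV^{1/2}\cdot N^{-\alpha/2}$ |
| (e) | $\varepsilon^2w$ | $Ck$ | $4$ | $Ck/n^{1/2}\le CN\cdot N^{-1/2}$ |

In each row the last factor, raised to the power $l$, is at most $CN^{-2}$. Lemma 4.1(d) finishes the proof. ∎
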